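# Risk Inflation of Variable Selection under Arbitrary Designs: Sharp Constants and Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk inflation measures the worst-case price of selecting predictors from the data instead of knowing the right ones. For $p$ orthogonal predictors, Foster and George (1994) showed that the smallest possible price is asymptotically $2\log p$, and that penalized least squares attains it. For correlated predictors, the sharp constant and the optimal penalty have remained open. We determine both in the worst case over designs. The minimax risk inflation of variable selection is $(2+o(1))\log_2 p\approx 2.885\log p$, whereas unrestricted estimators achieve $(2+o(1))\log p$ on every design. For penalized best subset selection, the optimal design-independent penalty is $(4+o(1))\log p$ per variable and its risk inflation is $(8+o(1))\log p$. We also find the sharp worst-case degrees of freedom of best subset selection per true predictor. The main upper bound combines a rule that selects a union of resampled models with a bias–variance inequality for Gaussian channels.

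## 1 Introduction

Choosing a subset of predictors and fitting it by least squares is among the most common procedures in statistical learning. The search has a statistical cost, and it matters both for tuning selection criteria and for comparing selection with model averaging. Foster and George (1994) measured this cost by the *risk inflation*: the largest ratio between the prediction risk of a procedure and that of least squares on the true support.

For orthogonal designs the answer is known. No estimator has risk inflation below $(2-o(1))\log p$, and a penalty of $2\log p$ per variable attains this value (Foster and George, 1994; Donoho and Johnstone, 1994). For nonorthogonal designs, Foster and George gave only bounds on the optimal penalty.

Later work established the order $\log p$ for every design. Birgé and Massart (2001) proved oracle inequalities for penalized least squares, with constants that diverge as the penalty approaches its minimal level. Exponentially weighted mixtures of least squares fits achieve $(4+o(1))\log p$ (Leung and Barron, 2006; see also Rigollet and Tsybakov, 2011), but they do not select a model. Sharp constants are available for independent Gaussian predictors (Su and Candès, 2016), which are nearly orthogonal on sparse vectors.

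The degrees of freedom of best subset selection are in a similar state. Tibshirani (2015) computed them for orthogonal designs. For general designs, Mikkelsen and Hansen (2018) gave an integral representation. Tibshirani and Rosset (2019) showed that the contribution of the search is nonnegative and discussed an upper bound linear in $p$, which takes no account of sparsity.

We show that three benchmarks which coincide for orthogonal designs separate in general.

| Class of procedures | Orthogonal design | Worst design |
|---|---|---|
| All estimators | $2\log p$ | $2\log p$ (Theorem 1) |
| Any selection rule, then least squares | $2\log p$ | $2\log_2 p$ (Theorem 2) |
| Best subset selection, optimal penalty | $2\log p$ | $8\log p$ (Theorem 3) |

The second row is our main result. Section 2 defines the benchmarks, Section 3 describes the selection rules behind the main upper bound, and Section 4 states the results. All proofs are in the appendix.

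## 2 Setup

We observe $y=\mu+Z$, where $Z\sim N(0,I_n)$ and $\mu$ lies in the column space of a known matrix $X\in\mathbb R^{n\times p}$. For $M\subseteq\{1,\dots,p\}$, let $P_M$ be the orthogonal projection onto the span of the columns in $M$, and let $P_M^\perp=I-P_M$. Fix a smallest set $S(\mu)$ of columns whose span contains $\mu$, and put $s(\mu)=\max\{1,|S(\mu)|\}$. The risk inflation of an estimator is
$$
\mathrm{RI}(\hat\mu;X)=\sup_\mu\frac{E_\mu\|\hat\mu-\mu\|^2}{s(\mu)}.
$$
Logarithms are natural unless a base is shown, and $\ell=2\log p$.

A *selection rule* is a possibly randomized map $y\mapsto\hat M$, and its estimator is $P_{\hat M}y$. *Best subset selection* with penalty $\lambda\ge0$ is the rule
$$
\hat M_\lambda\in\arg\min_M\ \|y-P_My\|^2+\lambda|M|,\qquad \hat\mu_\lambda=P_{\hat M_\lambda}y,
$$
with ties broken arbitrarily. Its degrees of freedom are $E_\mu\langle Z,\hat\mu_\lambda\rangle$. Taking suprema over all $n$ and all designs with $p$ columns, define
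$$
R_{\rm est}(p)=\sup_X\inf_{\hat\mu}\mathrm{RI}(\hat\mu;X),\qquad
R_{\rm sel}(p)=\sup_X\inf_{\hat M}\mathrm{RI}(P_{\hat M}y;X),
$$
$$
R_{\rm pen}(p,\lambda)=\sup_X\mathrm{RI}(\hat\mu_\lambda;X),\qquad
D(p,\lambda)=\sup_{X,\mu}\frac{E_\mu\langle Z,\hat\mu_\lambda\rangle}{s(\mu)}.
$$

## 3 Proposed Methods

By minimax duality, it is enough to find a good selection rule for each finitely supported prior $\Pi$ on $\mu$. Let $\Pi_\gamma(\cdot\mid Y)$ denote the posterior given an observation $Y\sim N(\mu,\gamma^{-1}I)$. We use two rules, both with $\gamma$ slightly below one.

**Single-Draw Rule.** The first rule selects the support of one posterior draw. Its risk is essentially at most twice the Bayes risk.

> **Algorithm 1**
> 1. Set $Y=y+\sqrt{\gamma^{-1}-1}\,N$, with fresh standard normal noise $N$.
> 2. Draw $\mu_1\sim\Pi_\gamma(\cdot\mid Y)$.
> 3. Return $S(\mu_1)$.

**Resampled-Union Rule.** The union of the supports of many posterior draws nearly spans the posterior mean. However, those supports depend on the noise in $y$, so least squares on their union can overfit. The second rule therefore replaces the data by a synthetic observation before drawing the supports.

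> **Algorithm 2**
> 1. Generate $\mu_1$ as in Algorithm 1.
> 2. Set $Y'=\mu_1+\gamma^{-1/2}N'$, with fresh standard normal noise $N'$.
> 3. Draw $\mu^{(1)},\dots,\mu^{(j)}$ independently from $\Pi_\gamma(\cdot\mid Y')$.
> 4. Return $S(\mu^{(1)})\cup\dots\cup S(\mu^{(j)})$.

Let $k\in[0,1]$ be the share of the Bayes risk that is due to variance rather than squared bias. We show that Algorithm 2 inflates the Bayes risk by a factor of essentially at most $1+2k$. It therefore has the better bound when bias dominates.

**Computational Complexity.** Both rules require posterior sampling, and the passage to a single minimax rule is nonconstructive. We make no claim of computational efficiency.

## 4 Theoretical Results and Guarantees

All limits are taken as $p\to\infty$. We begin with unrestricted estimation, for which orthogonal designs are asymptotically the hardest.

**Theorem 1.** $R_{\rm est}(p)=(2+o(1))\log p$.

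The proof is in Appendix A.2. Our main result shows that the conclusion changes once the estimate must be a least squares fit on a selected model.

**Theorem 2.** $R_{\rm sel}(p)=(2+o(1))\log_2p$. *The lower bound holds even for designs of full column rank and means with a single nonzero coefficient.*

The proof is in Appendix A.3. Requiring selection thus costs a factor of exactly $1/\log 2$ in the worst case. The least favorable design is, up to a small perturbation, a Gaussian codebook in about $2\log_2p$ dimensions. There the Bayes estimate is close to $y/2$, and no projection of $y$ can imitate this shrinkage.

Randomization is unnecessary when $n>\operatorname{rank}(X)$. One can apply the theorem inside the column space and use the orthogonal component of $y$ as the random seed.

Our last result concerns best subset selection (proof in Appendix A.4).

**Theorem 3.** *Suppose that $\lambda/\ell\to\kappa\in[0,\infty]$.*

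*(a) If $1<\kappa\le2$, then $R_{\rm pen}(p,\lambda)/\ell\to\kappa^2/(\kappa-1)$.*

*(b) If $\kappa\le1$ or $\kappa=\infty$, then $R_{\rm pen}(p,\lambda)/\ell\to\infty$. If $2<\kappa<\infty$, then*
$$
4<\frac{\kappa(1+\sqrt{\kappa-1})^2}{2(\kappa-1)}\le\liminf\frac{R_{\rm pen}(p,\lambda)}{\ell}\le\limsup\frac{R_{\rm pen}(p,\lambda)}{\ell}\le\frac{\kappa^2}{\kappa-1}.
$$

*(c) If $1<\kappa<\infty$, then $D(p,\lambda)/\ell\to\kappa/\{2(\sqrt\kappa-1)\}$.*

*Consequently $\inf_\lambda R_{\rm pen}(p,\lambda)=(8+o(1))\log p$, and a sequence of penalties attains this value if and only if $\lambda\sim4\log p$.*

The upper bounds here follow the classical argument for penalized least squares. The new part is a family of designs that matches them.

Part (b) rules out any design-free $O(\log p)$ bound for $\lambda\sim2\log p$, although such a guarantee is sometimes quoted for this penalty. The optimal penalty is twice the minimal one, in agreement with the slope heuristic of Birgé and Massart (2007).

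Part (c) shows that the search can consume order $\log p$ degrees of freedom per true predictor. For orthogonal designs, the formula of Tibshirani (2015) gives only order $\sqrt{\log p}$.

We do not determine the exact value of $R_{\rm pen}$ for the suboptimal penalties $2<\kappa<\infty$, and Theorem 3 does not cover penalties tuned to $X$.

## A Proofs of the Theoretical Results

### A.1 Reduction to priors and two channel inequalities

For a random vector $V$, write $\|V\|_{L^2}=(E\|V\|^2)^{1/2}$. For a prior, write $\bar s=E\,s(\mu)$.

**Lemma 1.** *Fix $X$ and $C<C'$. Suppose that for every finitely supported prior, some bounded estimator has Bayes risk at most $C\bar s$. Then some estimator has risk inflation at most $C'$. The same holds with selection rules in both the hypothesis and the conclusion.*

*Proof.* Let $r_\mu$ denote the risk at $\mu$ divided by $s(\mu)$, and let $\Theta$ be a finite set of means. The vectors in $\mathbb R^\Theta$ that dominate $(r_\mu)_{\mu\in\Theta}$ for some procedure form a convex set, since estimators can be averaged and rules can be mixed. If this set missed $(-\infty,C')^\Theta$, separation would give a probability vector $\pi$ with $\sum_\mu\pi_\mu r_\mu\ge C'$ for all procedures with finite risks. The prior proportional to $\pi_\mu/s(\mu)$ would then contradict the hypothesis. Hence the sets $\{r_\mu\le C'\}$ have the finite intersection property.

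For estimators, view these sets in $L^2(N(0,I_n);\mathbb R^n)$. They are convex, and closed by Fatou's lemma, so they are weakly closed. The set for $\mu=0$ is bounded and hence weakly compact.

For selection rules, the functions $y\mapsto\Pr(\hat M=M\mid y)$ range over a weak-$*$ compact subset of $(L^\infty)^{2^p}$. Each $r_\mu$ is weak-$*$ continuous, because $\|P_My-\mu\|^2e^{-\|y-\mu\|^2/2}$ is integrable.

In both cases, compactness makes the full intersection nonempty. $\square$

Now fix a finitely supported prior. Let $Y_\gamma=\mu+\gamma^{-1/2}Z$, let $m_\gamma(Y_\gamma)=E[\mu\mid Y_\gamma]$, and put $A(\gamma)=E\|\mu-m_\gamma(Y_\gamma)\|^2$. We use the identities
$$
I(\mu;Y_\gamma)=\frac12\int_0^\gamma A(u)\,du,\qquad A'(\gamma)=-E\operatorname{tr}\big[\operatorname{Cov}(\mu\mid Y_\gamma)^2\big]. \tag{1}
$$
For the first, see Guo et al. (2005). For the second, see Payaró and Palomar (2009). In particular, $A$ is nonincreasing.

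**Lemma 2.** *For $0<\varepsilon<1$,*
$$
\int_\varepsilon^1A(u)\,du\le J:=\bar s\,\big(\ell+2+\log(1/\varepsilon)\big).
$$

*Proof.* Put $S=S(\mu)$. Since $\sum_Mp^{-|M|}\le e$, Gibbs' inequality gives $H(S)\le\bar s\log p+1$.

Let $A_S(u)$ be the Bayes risk when $S$ is also observed. Then $A_S(u)\le A(u)$, and the estimator $P_SY_u$ shows that $A_S(u)\le\bar s/u$. Applying (1) with and without conditioning on $S$,
$$
\int_0^1\big(A(u)-A_S(u)\big)\,du=2I(S;Y_1)\le2H(S).
$$
Restrict this integral to $[\varepsilon,1]$ and use the bound on $A_S$. $\square$

Define the bias of the posterior mean and its mean square by
$$
b(\mu)=E[m_\gamma(Y_\gamma)\mid\mu]-\mu,\qquad B=E\|b(\mu)\|^2.
$$
Let $k=1-B/A(\gamma)\in[0,1]$, with $k=0$ if $A(\gamma)=0$. The next inequality is a dimension-free relative of the single-crossing property of Guo et al. (2011).

**Lemma 3.** *For $0<\theta\le1$, we have $A(\theta\gamma)\ge A(\gamma)/(1-k+\theta k)$.*

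*Proof.* Assume $A(\gamma)>0$. Add independent Gaussian noise to $Y_\gamma$ to obtain $\tilde Y=\mu+(\theta\gamma)^{-1/2}\tilde Z$. Here $\tilde Z$ is standard normal and $E[Z\tilde Z^{T}]=\sqrt\theta\,I$.

The error $\xi=\mu-m_\gamma(Y_\gamma)$ is orthogonal to every bounded function of $(Y_\gamma,\tilde Y)$. Therefore
$$
A(\gamma)=E\big\langle\xi,\ \mu-E[\mu\mid\tilde Y]\big\rangle\le\big\|E[\xi\mid\mu,\tilde Z]\big\|_{L^2}\sqrt{A(\theta\gamma)}.
$$
Given $\mu$, expand $\xi$ in Hermite polynomials of $Z$. Conditioning on $\tilde Z$ keeps the constant term $-b(\mu)$ and multiplies the squared norm of the degree-$r$ term by $\theta^r$. Thus
$$
\big\|E[\xi\mid\mu,\tilde Z]\big\|_{L^2}^2\le B+\theta\big(A(\gamma)-B\big)=(1-k+\theta k)A(\gamma).
$$
Combining the two displays proves the lemma. $\square$

### A.2 Proof of Theorem 1

Take $\varepsilon=1/\log p$ in Lemma 2. Since $A$ is nonincreasing,
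$$
A(1)\le\frac{J}{1-\varepsilon}=\bar s\,\big(2\log p+\log\log p+O(1)\big),
$$
uniformly in the design and the prior. Lemma 1 gives the upper bound.

For $X=I_p$, the minimax risk over $s$-sparse means is $(2+o(1))s\log(p/s)$ when $s\to\infty$ and $s/p\to0$ (Donoho et al., 1992). Taking $s=\lceil\log p\rceil$ gives the lower bound. $\square$

### A.3 Proof of Theorem 2

**Upper bound.** Fix a design and a finitely supported prior. Put $L=\log p$, $\varepsilon=L^{-1/4}$ and $j=\lceil L^{1/4}\rceil$, with $p$ large enough that $\varepsilon\le1/5$. All implied constants in this part are absolute.

*Step 1: choice of $\gamma$.* Lemma 2 and monotonicity give $A(1-\varepsilon)\le J/(1-2\varepsilon)\le2J$. By (1) and the mean value theorem, some $\gamma\in(1-\varepsilon,1)$ satisfies
$$
A:=A(\gamma)\le2J,\qquad E\operatorname{tr}\big[\operatorname{Cov}(\mu\mid Y_\gamma)^2\big]\le2J/\varepsilon. \tag{2}
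$$
Perturbing a channel to make its posterior concentrate is a familiar device (Korada and Macris, 2010). Run both algorithms with this $\gamma$. The pairs $(\mu,Y)$, $(\mu_1,Y)$ and $(\mu_1,Y')$ all have the same law. Every posterior draw has marginal law $\Pi$, so the output $M$ of either algorithm satisfies $E|M|\le j\bar s$.

*Step 2: the least squares fit.* Gaussian regression gives $Z=\gamma(Y-\mu)+W$. Here $W\sim N(0,(1-\gamma)I)$ is independent of $(\mu,Y)$ and of everything generated from $Y$. Hence
$$
Z=\gamma(\mu_1-\mu)+G,\qquad G=\gamma(Y-\mu_1)+W.
$$
The vector $Y-\mu_1$ is $N(0,\gamma^{-1}I)$ and independent of $\mu_1$. The set $M$ depends only on $\mu_1$ and fresh randomness. It follows that $G$ is standard normal and independent of $M$. Now
$$
P_My-\mu=\big[-P_M^\perp\mu+\gamma P_M(\mu_1-\mu)\big]+P_MG.
$$
The two terms in the bracket are orthogonal, so replacing $\gamma$ by $1$ cannot decrease its norm. Consequently
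$$
\|P_My-\mu\|_{L^2}\le\|P_M\mu_1-\mu\|_{L^2}+\sqrt{j\bar s}. \tag{3}
$$

*Step 3: the two rules.* For Algorithm 1 we have $P_M\mu_1=\mu_1$ and $E\|\mu_1-\mu\|^2=2A$.

For Algorithm 2, put $m'=m_\gamma(Y')$. Given $\mu_1$, the vectors $m'-\mu_1$ and $\mu-\mu_1$ are independent. Both have conditional mean $b(\mu_1)$; for the second, use $E[\mu\mid Y,\mu_1]=m_\gamma(Y)$. Therefore
$$
E\|m'-\mu\|^2=A+2A-2B=(1+2k)A. \tag{4}
$$

Next we show that $P_M\mu_1$ is close to $m'$. The average of the $j$ draws lies in the range of $P_M$, so $E\|P_M^\perp m'\|^2\le A/j$. This is Maurey's sampling argument (Pisier, 1981). Also, $M$ and $\mu_1$ are independent given $Y'$. By Cauchy–Schwarz and (2),
$$
E\|P_M(\mu_1-m')\|^2=E\operatorname{tr}\big[P_M\operatorname{Cov}(\mu_1\mid Y')\big]\le\sqrt{2j\bar sJ/\varepsilon}.
$$
Since $\bar s\le J/(2L)$, these two bounds give $E\|P_M\mu_1-m'\|^2=O(L^{-1/4})J$.

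Put $\rho=\min\{2,1+2k\}$. By (3) and (4), the better of the two rules satisfies
$$
\|P_My-\mu\|_{L^2}\le\sqrt{\rho A}+O(L^{-1/8})\sqrt J. \tag{5}
$$

*Step 4: bounding $\rho A$.* We claim that for $0<\delta<1$,
$$
\int_\delta^1\frac{d\theta}{1-k+\theta k}\ge\rho\,(\log2-2\delta). \tag{6}
$$
If $k\ge1/2$, the integrand is at least $2/(1+\theta)$, which gives (6).

If $k\le1/2$, let $h(k)$ be the integral over $[0,1]$. The function $h$ is convex, with $h(1/2)=2\log2$ and $h'(1/2)=4-4\log2<2\log2$. Its tangent at $1/2$ therefore gives $h(k)\ge(1+2k)\log2$. The integrand is at most $2$, so omitting $[0,\delta]$ costs at most $2\delta$. This proves (6).

Lemmas 2 and 3, together with (6) for $\delta=\varepsilon/\gamma$, yield
$$
J\ge\gamma\int_{\varepsilon/\gamma}^1A(\theta\gamma)\,d\theta\ge\rho A\,(\gamma\log2-2\varepsilon).
$$
Substituting into (5), the Bayes risk of the better rule is at most
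$$
(1+o(1))\frac{J}{\log2}=(2+o(1))\,\bar s\log_2p,
$$
uniformly in the design and the prior. Lemma 1 completes the upper bound.

**Lower bound.** Fix $\eta\in(0,1)$ and put $d=\lfloor(2-\eta)\log_2p\rfloor$. Draw the columns $x_1,\dots,x_p$ independently from $N(0,I_d)$. Let $T$ be uniform on $\{1,\dots,p\}$, and let $\mu=x_T$. Put
$$
U_i=2x_i-y,\qquad\bar U=E[U_T\mid y,X].
$$
Every orthogonal projection $P$ satisfies
$$
\|Py-\mu\|^2=\|\mu\|^2-\langle Py,U_T\rangle.
$$
Condition on $(y,X)$ and use $\|Py\|\le\|y\|$. The optimal Bayes risk among selection rules, averaged over $X$, is then at least
$$
d-\sqrt{2d}\,\|\bar U\|_{L^2}. \tag{7}
$$

We show that $E\|\bar U\|^2=o(d)$. This expresses the known fact that a random code above capacity behaves like a Gaussian input (Merhav et al., 2010), and we include a proof.

Let $\phi$ and $q$ be the densities of $N(0,I_d)$ and $N(0,2I_d)$. Set $w_i=\phi(y-x_i)/q(y)$, so that the posterior weights are $\pi_i=w_i/\sum_aw_a$. Let
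$$
V=\frac{\sum_{i\ne T}w_iU_i}{\sum_{i\ne T}w_i}.
$$
Then
$$
E\|\bar U\|^2=E\langle U_T,\bar U\rangle\le E\big[\pi_T\|U_T\|^2\big]+E|\langle U_T,V\rangle|. \tag{8}
$$
The vector $U_T=x_T-Z$ is $N(0,2I_d)$ and is independent of $(T,y,(x_i)_{i\ne T})$, hence of $V$. The last term of (8) is therefore at most
$$
\sqrt2\,E\max_i\|U_i\|=O\big(\sqrt d+\sqrt{\log p}\big)=O(\sqrt d).
$$

For the other term we use the strong converse argument (Verdú and Han, 1994). For any $a>0$,
$$
E\big[\pi_T\mathbf 1\{w_T\le a\}\mid X\big]=\frac1p\sum_i\int\pi_iw_i\mathbf 1\{w_i\le a\}\,q(y)\,dy\le\frac ap.
$$
Moreover,
$$
\log w_T=\frac d2\log2+\frac{\|y\|^2}4-\frac{\|Z\|^2}2
$$
has mean at most $(1-\eta/2)\log p$ and variance $O(d)$. Taking $a=p^{1-\eta/4}$ and applying Chebyshev's inequality gives $E\pi_T\to0$. By Cauchy–Schwarz, the first term on the right of (8) is $o(d)$.

By (7), there is thus a design on which every selection rule has Bayes risk at least $(1-o(1))d$. Here $s(\mu)=1$ throughout.

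To obtain full column rank, replace $x_i$ by $x_i^t=(x_i,te_i)\in\mathbb R^{d+p}$ with $t>0$, and take $\mu=x_T^t$. Split the coefficient vectors supported on $M$ into the kernel of $X_M$ and its orthogonal complement. This shows that, as $t\to0$, the new projection $P_M^t$ converges to $P_M\oplus Q_M$, where $Q_M$ projects onto that kernel. With $\phi$ now the standard normal density on $\mathbb R^{d+p}$, the optimal Bayes risk among selection rules is
$$
\int\min_M\frac1p\sum_i\|P_M^ty-x_i^t\|^2\,\phi(y-x_i^t)\,dy.
$$
In the limit, the second block of $y$ is independent noise and adds a nonnegative loss. By Fatou's lemma, the lower limit of this risk as $t\to0$ is at least the original Bayes risk. Since $\eta$ was arbitrary, the theorem follows. $\square$

### A.4 Proof of Theorem 3

Write $\hat M=\hat M_\lambda$, $\Delta=\hat\mu_\lambda-\mu$ and $s=s(\mu)$. The minimized criterion, less $\|Z\|^2$, is
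$$
Q=\|\Delta\|^2-2\langle Z,\Delta\rangle+\lambda|\hat M|.
$$
Comparison with the true support gives $Q\le\lambda s$.

**Upper bounds for $1<\kappa<\infty$.** Let $N_M=\|P_{M\cup S(\mu)}Z\|$ and $\eta=1/\log p$. The chi-squared moment generating function gives $Ee^{(1-\eta)N_M^2/2}\le\eta^{-(|M|+s)/2}$. Bounding a maximum of exponentials by their sum and applying Jensen's inequality,
$$
E\max_M\Big\{\frac{1-\eta}2N_M^2-|M|\Big(\log p+\frac12\log\frac1\eta\Big)\Big\}\le1+\frac s2\log\frac1\eta.
$$
Hence $\nu^2:=EN_{\hat M}^2\le\ell' E|\hat M|+O(s\log\log p)$, where $\ell'=(\ell+\log\log p)/(1-\eta)\sim\ell$.

Put $x=\|\Delta\|_{L^2}$, $w=E\langle Z,\Delta\rangle$ and $\kappa'=\lambda/\ell'$, so that $\kappa'\to\kappa$. The vector $\Delta$ lies in the span of the columns in $\hat M\cup S(\mu)$, so $w\le x\nu$. Taking expectations in $Q\le\lambda s$ gives
$$
x^2-2w+\kappa'\nu^2\le(1+o(1))\lambda s,
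$$
uniformly in $X$ and $\mu$. By $w\le x\nu$ and the arithmetic–geometric mean inequality, the left side is at least $(1-1/\kappa')x^2$, and also at least $2(\sqrt{\kappa'}-1)w$. These are the upper bounds in (a), (b) and (c).

**Lower bounds for $1<\kappa<\infty$.** Fix $\beta$ with $1\le\beta<1+\sqrt{\kappa-1}$, and put
$$
f=(\beta-1)^2+\kappa-1<2(\kappa-1),\qquad\tau=\sqrt\ell.
$$
Fix positive integers $m,s$ with $mf<s\kappa$. Choose $v_1,\dots,v_m,t_1,\dots,t_s\in\mathbb R^{m+s-1}$ whose only linear relation, up to scaling, is
$$
v_1+\dots+v_m=t_1+\dots+t_s=:v.
$$
Split $\{1,\dots,p-s\}$ into groups $G_1,\dots,G_m$ whose sizes differ by at most one. The design lies in $\mathbb R^{m+s-1}\times\mathbb R^{p-s}$ and consists of

- the $s$ *true* columns $(t_a,0)$;
- the *proxy* columns $(p\,v_j,e_i)$, for $i\in G_j$ and $1\le j\le m$.

It has full column rank. Take $\mu=(p\beta\tau v,0)$, so that $s(\mu)=s$.

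Write $Z=(g,z)$. With probability tending to one,
$$
\|g\|^2=o(\ell),\qquad\max_i|z_i|\le\tau,\qquad\min_j\max_{i\in G_j}z_i\ge(1-o(1))\tau,
$$
for suitable deterministic error terms. We work on this event.

Consider the fit that takes from each group the proxy with the largest $z_i$, with coefficient $\beta\tau$. It reproduces the first block of $\mu$ exactly. By optimality of $\hat M$,
$$
Q\le mf\ell+o(\ell). \tag{9}
$$

Now let $\alpha_a$ and $c_i$ be the fitted coefficients of the true and proxy columns, and put $\sigma_j=\sum_{i\in G_j}c_i$. Then $\Delta=(\Delta_0,c)$, where
$$
\Delta_0=p\sum_j(\sigma_j-\beta\tau)v_j+\sum_a\alpha_at_a.
$$
If $r$ true columns are selected, then
$$
Q\ge\|\Delta_0-g\|^2-\|g\|^2+r\lambda+\sum_{\text{selected proxies }i}\big\{(|c_i|-\tau)^2+\lambda-\ell\big\}. \tag{10}
$$
For large $p$ every term in the last sum is positive. Since $mf<s\kappa$, (9) and (10) force $r<s$ and $\|\Delta_0\|=O(\tau)$. With $r<s$, the vectors $v_1,\dots,v_m$ and the selected $t_a$ are linearly independent. Hence $\sigma_j=\beta\tau+O(\tau/p)$ for every $j$. In particular, every group is represented.

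A group with one selected proxy contributes $f\ell+o(\ell)$ to the sum in (10). A group with two or more contributes at least $2(\kappa-1)\ell-o(\ell)$. As $f<2(\kappa-1)$, (9) forces exactly one proxy from each group. Therefore
$$
\|\Delta\|^2\ge m\beta^2\ell-o(\ell),\qquad2\langle Z,\Delta\rangle=\|\Delta\|^2+\lambda|\hat M|-Q\ge2m\beta\ell-o(\ell).
$$
Outside the event, we still have $\|\Delta\|^2\ge0$ and $2\langle Z,\Delta\rangle\ge-\lambda s$. Both bounds thus hold in expectation. Letting $m/s$ approach $\kappa/f$ from below,
$$
\liminf\frac{R_{\rm pen}(p,\lambda)}\ell\ge\frac{\kappa\beta^2}f,\qquad\liminf\frac{D(p,\lambda)}\ell\ge\frac{\kappa\beta}f.
$$

It remains to choose $\beta$.

- For $\kappa\le2$, letting $\beta\uparrow\kappa$ is admissible and proves (a).
- The choice $\beta=\sqrt\kappa$ is always admissible and proves (c).
- For $\kappa>2$, let $\beta\uparrow1+u$, where $u=\sqrt{\kappa-1}$. This gives the lower bound in (b). It equals $(1+u^2)(1+u)^2/(2u^2)$, which exceeds $4$ because $u\ne1$.

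**The remaining penalties.** If $\kappa<1$, take $X=I_p$ and $\mu=0$. The risk is $pE[Z_1^2\mathbf 1\{Z_1^2>\lambda\}]\ge p^{1-\kappa-o(1)}$.

If $\kappa=\infty$, take $X=I_p$ and $\mu=\frac12\sqrt\lambda\,e_1$. The first column is omitted with probability tending to one, so the risk is at least $(1/4-o(1))\lambda$.

If $\kappa=1$, fix $\kappa_1\in(1,2)$ and use the construction above with $p'=\lfloor p^{1/\kappa_1}\rfloor$ columns, so that $\lambda/(2\log p')\to\kappa_1$. Add $p-p'$ orthonormal columns orthogonal to the rest. The criterion separates over the two blocks, and the added block contributes nonnegative loss. Hence $\liminf R_{\rm pen}(p,\lambda)/\ell\ge\kappa_1/(\kappa_1-1)$. Letting $\kappa_1\downarrow1$ completes (b).

The final assertion of the theorem follows by passing to subsequences along which $\lambda/\ell$ converges in $[0,\infty]$, since $\kappa^2/(\kappa-1)$ has its unique minimum, $4$, at $\kappa=2$. $\square$
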